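\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lim}{Lim}
\newenvironment{pf}[1]{\begin{proof}[\textbf{\upshape Proof of #1}]}{\end{proof}}

\title{\textbf{False Rejections in Multiple Hypotheses Testing under Arbitrary Correlation: a Mixed Poisson Law}}
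\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit laws for the number of false rejections of Bonferroni's procedure are known under structural assumptions on the dependence, such as decaying or uniformly positive correlations. We remove these assumptions. For normal or elliptically contoured test statistics with an arbitrary correlation matrix, we prove that any two falsely rejected statistics are, with probability tending to one, either almost uncorrelated or almost perfectly correlated. Consequently, if the correlations are bounded away from one, every limit law of the number of false rejections is mixed Poisson. Every mixed Poisson law with mean at most the nominal level arises from some elliptical model, so the classification is complete. As an application, the Lehmann--Romano cutoff for the $k$-familywise error rate can asymptotically be enlarged by a factor of about $1.7$ for $2\le k\le 5$ without knowing the correlations, and we find the best possible factor. The proof rests on a positivity principle for arbitrary Gaussian Gibbs measures which, unlike Talagrand's, needs no perturbation of the model.
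\end{abstract}

\noindent\textbf{\textit{Keywords.}} Familywise error rate, Multiple testing under dependence, Mixed Poisson law, Positivity principle, Elliptically contoured distributions.

\section{Introduction}\label{sec:1}

Bonferroni's procedure keeps the expected number of false rejections at or below the nominal level under any dependence. What dependence changes is the distribution of this number. That distribution determines the familywise error rate (FWER), and also the $k$-FWER, which is the probability of making $k$ or more false rejections.

Three regimes are well understood for normal statistics. Under weak dependence the number of false rejections is asymptotically Poisson. This goes back to \citet{Berman} and \citet{LLR}, and \citet{DattaDey} have recently developed it for multiple testing. When the correlations decay logarithmically, the limit is Poisson with a lognormal mean \citep{MY,LLR}. Under uniformly positive correlation the limit is zero \citep{DeyBhandari}. \citet{Dey}, which is our starting point, pursues the last phenomenon for one-factor and elliptically contoured models and also looks for positive limits. Other structured models have been treated as well, including linear processes \citep{ClarkeHall}, hierarchical fields \citep{BK} and sparsely equicorrelated fields \citep{Heiny}. For an unrestricted correlation matrix, the results we know of are inequalities for the FWER, such as those of \citet{Sidak} and \citet{Mulgund}.

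It is natural to ask what else can happen. Nearly identical statistics are of course rejected together, and this produces clusters \citep{HHR}. The real question is whether \emph{moderate} correlation can do the same. A single statistic having correlation $1/2$ with a rejected one is rarely rejected. However, a statistic may have a power of $n$ such neighbours, where $n$ is the number of hypotheses. One might hope to tune their number so that false rejections arrive in pairs or small groups. Moment calculations do not rule this out, since the expected number of moderately correlated rejected pairs can be bounded away from zero, or can diverge.

We prove that no such tuning is possible. Uniformly over all correlation matrices, the correlation between two false rejections is close to $0$ or close to $1$ (Theorem~\ref{thm:gap}). From this we deduce that the clusters of false rejections, viewed as the level varies, form a mixed Poisson process (Theorem~\ref{thm:cox}). If the correlations stay away from one, the entire effect of dependence is therefore to multiply the level by a single random variable. For elliptically contoured statistics we identify exactly the set of limit laws (Theorem~\ref{thm:ell}). This gives the optimal asymptotic cutoff for the $k$-FWER (Theorem~\ref{thm:kfwer}).

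The closest ideas come from extremes of Gaussian fields. \citet{DZ} proved a ``close or far'' alternative for the high points of the planar Gaussian free field, using its specific covariance. \citet{BL} turned that alternative into a Poisson limit by resampling a small part of the field and invoking \citet{Liggett}. We borrow their resampling idea. Our main task is to prove the alternative with no information on the covariance. For this we establish a version of the positivity principle of \citet{Talagrand} (see also \citealp{Panchenko}). The known principle adds a perturbation to the Hamiltonian, which would destroy the finely tuned matrices that we must exclude. Theorem~\ref{thm:pos} uses none.

Section~\ref{sec:2} sets up the problem and collects known results. Section~\ref{sec:3} excludes intermediate correlations. Sections~\ref{sec:4} and~\ref{sec:5} derive the limit laws for normal and elliptical statistics. Section~\ref{sec:6} treats the $k$-FWER and step-down procedures. Section~\ref{sec:7} gives examples, and Section~\ref{sec:8} lists what remains open.

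Throughout, $\phi$ and $\Phi$ are the standard normal density and cdf, $\bPhi=1-\Phi$, and $Z\sim N(0,1)$. We write $G$ for a standard normal vector, $x_\pm=\max(\pm x,0)$, and $\Rightarrow$ for convergence in law.

\section{Preliminaries}\label{sec:2}

\subsection{The Elliptical Sequence Model Framework}

Let $\Sigma_n=(\rho_{ij})$ be any $n\times n$ correlation matrix, possibly singular. Choose unit vectors $v_i\in\R^n$ with $\ip{v_i}{v_j}=\rho_{ij}$. In the \emph{elliptical setup} we observe
\[
X_i=\mu_i+R\,\ip{v_i}{\Theta},\qquad 1\le i\le n,
\]
where $\Theta$ is uniform on the unit sphere of $\R^n$ and $R>0$ is independent of $\Theta$. The \emph{normal setup} is the special case $X_i=\mu_i+\ip{v_i}{G}$. The matrix, the means and the law of $R$ may change arbitrarily with $n$. We call $(\Sigma_n)$ \emph{separated} if $\limsup_n\max_{i\ne j}\rho_{ij}<1$.

\subsection{The Multiple Testing Problem}

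We test $\mu_i=0$ against $\mu_i>0$ for each $i$. The set $\mathcal A$ of true nulls is arbitrary. For $a>0$ and $n>2a$, let $c_n(a)$ be the upper $a/n$ quantile of the null marginal law, and put
\[
\mathcal V_n(a)=\{i\in\mathcal A: X_i>c_n(a)\},\qquad V_n(a)=|\mathcal V_n(a)|.
\]
Thus $V_n(a)$ counts the false rejections when $p$-values are compared with $a/n$. We have $\E V_n(a)\le a$, and
\begin{equation}\label{eq:lip}
\Pb\big(\mathcal V_n(a)\ne\mathcal V_n(a')\big)\le|a-a'|.
\end{equation}
Join two members of $\mathcal V_n(a)$ if their correlation exceeds $1/2$. The connected components are called \emph{clusters}, and $K_n(a)$ is their number.

For a random variable $\Xi\ge0$, $\Poi(\Xi)$ denotes a variable that is conditionally Poisson with mean $\Xi$. Its law is called \emph{mixed Poisson}.

\subsection{The Bonferroni Procedure}

Bonferroni's procedure at level $\alpha$ takes $a=\alpha$, so $FWER_{Bon}(n,\alpha,\Sigma_n)=\Pb(V_n(\alpha)\ge1)$. The three regimes of the Introduction read as follows.

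\begin{theorem}\label{thm:known}
Consider the normal setup under the global null.

\noindent(i) \citep{DattaDey} Let $X_1,X_2,\dots$ be a fixed sequence with $\sup_{i\neq j}|\rho_{ij}|<1$ and $\sup_i|\rho_{i,i+m}|=o(1/\log m)$. Then $V_n(\alpha)\Rightarrow\Poi(\alpha)$.

\noindent(ii) \citep[Section 6.5]{LLR} If the sequence is stationary and $\rho_{1,1+m}\log m\to b\in(0,\infty)$, then $V_n(\alpha)\Rightarrow\Poi(\alpha e^{\sqrt{2b}Z-b})$.

\noindent(iii) \citep{DeyBhandari} If all $\rho_{ij}\ge\delta$ for a fixed $\delta>0$, then $V_n(\alpha)\Rightarrow0$.
\end{theorem}

\subsection{Some Gaussian Tools}

\begin{theorem}\label{thm:ehr}\citep{Ehrhard}
Put $h(D)=\Phi^{-1}(\Pb(G\in D))$. If $D,D'$ are convex sets of positive measure and $0<\lambda<1$, then
$h(\lambda D+(1-\lambda)D')\ge\lambda h(D)+(1-\lambda)h(D')$.
\end{theorem}

\begin{theorem}\label{thm:lc}
Let $z$ have density proportional to $e^{-|z|^2/(2\tau)}q(z)$ on $\R^d$, where $q$ is positive and log-concave.

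\noindent(i) \citep{BrL} If $f$ is $1$-Lipschitz, then $\Var f(z)\le\tau$.

\noindent(ii) \citep{Harge} If $f$ is convex, then $\E f(z-\E z)\le\E f(\sqrt\tau\,G)$.
\end{theorem}

\begin{theorem}\label{thm:var}\citep[see][]{Chatterjee}
Let $F$ be Lipschitz and let $G'$ be an independent copy of $G$. Then
\[
\Var F(G)=\int_0^1\E\big\langle\nabla F(G),\nabla F(rG+\sqrt{1-r^2}\,G')\big\rangle\,dr,
\]
and the integrand is non-negative.
\end{theorem}

\section{Correlation among False Rejections under Normality}\label{sec:3}

The central result of this paper is the following.

\begin{theorem}\label{thm:gap}
Consider the normal setup. For every $a>0$ and $\delta\in(0,1/2)$,
\[
\lim_{n\to\infty}\ \sup_{\Sigma_n,\,\mathcal A}\ \Pb\Big(\rho_{ij}\notin(-\delta,\delta)\cup(1-\delta,1]\ \text{ for some } i,j\in\mathcal V_n(a)\Big)=0.
\]
\end{theorem}

We first show that correlations among high statistics satisfy $\rho_{jk}\ge\rho_{ij}\rho_{ik}-o(1)$. If intermediate correlations occurred, one could climb along them from a lower statistic to one of the highest, and this inequality would keep the two ends of the path correlated. The resulting correlation is just large enough to give a bounded function an unbounded variance.

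\subsection{A Positivity Principle}

Take finitely many vectors $w_j$ in the unit ball of $\R^d$, and real numbers $h_j$. Define
\[
f(g)=\log\sum_je^{\ip{w_j}{g}+h_j},\qquad p_j(g)=e^{\ip{w_j}{g}+h_j-f(g)},\qquad \bar w(g)=\sum_jp_j(g)w_j .
\]
Then $f$ is convex and $1$-Lipschitz, $\nabla f=\bar w$, and $\Delta f\le1$.

\begin{theorem}\label{thm:pos}
For $g\sim N(0,\sigma^2I_d)$, let $\omega(\sigma)$ be the supremum of
\[
\E\sum_{j,k}p_j(g)\,p_k(g)\,\ip{w_j}{w_k}_-
\]
over all $d$ and all such families $(w_j,h_j)$. Then $\omega(\sigma)\to0$ as $\sigma\to\infty$.
\end{theorem}

\begin{pf}{Theorem \ref{thm:pos}}
Suppose not. Take a sequence of such systems, indexed by $n$, along which $\sigma\to\infty$ and the expectation stays bounded away from zero. We suppress the index $n$. Write $\Lim$ for the limit in $n$ along a fixed free ultrafilter.

\medskip\noindent\emph{Step 1: two ways of resampling.}
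Given $g$, draw an index $J$ with probabilities $p_j(g)$. Fix $\tau>0$. For large $n$ write $g=g_0+z$, where $g_0\sim N(0,(\sigma^2-\tau)I)$ and $z\sim N(0,\tau I)$ are independent, and $J$ depends on them only through $g$. Let $g'=g_0+z'$ be a conditionally independent copy of $g$ given $(g_0,J)$. Let $g''=g_0+z''$ be a conditionally independent copy of $g$ given $g_0$ alone.

Given $(g_0,J)$, the density of $z$ is proportional to $e^{-|z|^2/(2\tau)}p_J(g_0+z)$. Here $p_J$ is log-concave, and $\nabla\log p_J=w_J-\bar w$. Integration by parts gives
\begin{equation}\label{eq:c}
\E[z\mid g_0,J]=\tau c,\qquad c:=w_J-\E[\bar w(g)\mid g_0,J],\qquad |c|\le2 .
\end{equation}
It also gives $\E\ip{\bar w(g)}{z}=\tau\,\E\Delta f(g)\le\tau$. The Kullback--Leibler divergence between two weight vectors is $\KL(p(x)\|p(y))=\ip{\bar w(x)}{x-y}-f(x)+f(y)$. Since $g,g',g''$ have the same law, we obtain
\begin{equation}\label{eq:kl}
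\E\KL\big(p(g)\|p(g')\big)\le3\tau,\qquad \E\KL\big(p(g'')\|p(g)\big)\le\tau .
\end{equation}

\medskip\noindent\emph{Step 2: operators.}
Consider sequences of $\R^d$-valued functions $Y(g,J)$ that are bounded in $L^2$, with the inner product $(Y,Y')=\Lim\E\ip{Y}{Y'}$. Modulo null sequences they form a Hilbert space $\mathcal H$, the ultraproduct of the $L^2$ spaces. Denote by $w\in\mathcal H$ the function $w_J$. Define
\[
\Pi Y=\E[Y(g,J)\mid g],\qquad S_\tau Y=\E[Y(g',J)\mid g,J].
\]
Then $\Pi$ is an orthogonal projection, and $\Pi w=\bar w$. The operator $S_\tau$ is self-adjoint, and
\[
(Y,S_\tau Y)=\Lim\E\big|\E[Y\mid g_0,J]\big|^2 .
\]
Hence $0\le S_\tau\le I$. Realize $g$ and $g_0$ as the values of a Brownian motion at times $\sigma^2$ and $\sigma^2-\tau$. The Markov property and Jensen's inequality then show that $S_\tau$ is non-increasing in $\tau$. So $S_\tau$ converges strongly as $\tau\to\infty$ to an operator $S$ with $0\le S\le S_\tau$.

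Put $Q=\Pi S\Pi$. By the spectral theorem, $Q^r\bar w$ converges as $r\to\infty$ to the orthogonal projection $m$ of $\bar w$ onto $\mathcal F=\ker(I-Q)$. An element $Y$ lies in $\mathcal F$ exactly when $\Pi Y=Y$ and $S_\tau Y=Y$ for all $\tau$. Equivalently, it is a function of $g$ alone and
\begin{equation}\label{eq:fixed}
\Lim\E|Y(g)-Y(g')|^2=0\qquad\text{for every }\tau .
\end{equation}
The elements having a representative bounded pointwise by $1$ form a closed set, which $\Pi$ and $S_\tau$ preserve. We may therefore take $m=m(g)$ with $|m|\le1$.

\medskip\noindent\emph{Step 3: an invariant cone.}
Define
\[
\ell(Y)=\Lim\E\sum_kp_k(g)\,\ip{Y(g,J)}{w_k}_-\,,\qquad \mathcal C=\{Y\in\mathcal H:\ell(Y)=0\}.
\]
The functional $\ell$ is sublinear and $1$-Lipschitz, so $\mathcal C$ is a closed convex cone. Our supposition says that $w\notin\mathcal C$.

Jensen's inequality gives $\Pi\mathcal C\subset\mathcal C$, and also
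\[
\ell(S_\tau Y)\le\Lim\E\sum_kp_k(g)\,\ip{Y(g',J)}{w_k}_- .
\]
Let $L>1$. Since $(g',J)$ has the law of $(g,J)$, the indices with $p_k(g)\le Lp_k(g')$ contribute at most $L\ell(Y)$. The other indices have total $p(g)$-mass at most $[\KL(p(g)\|p(g'))+1]/\log L$. By \eqref{eq:kl} and the Cauchy--Schwarz inequality,
\[
\ell(S_\tau Y)\le L\,\ell(Y)+\|Y\|\sqrt{(3\tau+1)/\log L}.
\]
Letting $L\to\infty$ shows that $S_\tau\mathcal C\subset\mathcal C$. Thus $S$ and $Q$ also preserve $\mathcal C$.

\medskip\noindent\emph{Step 4: $w-m\in\mathcal C$.}
By Theorem~\ref{thm:lc}(ii) and \eqref{eq:c},
\[
\E[f(g-\tau c)\mid g_0,J]\le\E[f(g)\mid g_0].
\]
By Theorem~\ref{thm:lc}(i), the two corresponding conditional variances are at most $\tau$. Therefore $\E\,(f(g-\tau c)-f(g))_+\le2\sqrt\tau$. Next, Jensen's inequality gives
\[
\tau\sum_kp_k(g)\ip{c}{w_k}_-\le\log\Big(1+\sum_kp_k(g)e^{-\tau\ip{c}{w_k}}\Big)\le\log2+\big(f(g-\tau c)-f(g)\big)_+ .
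\]
Since $\E[c\mid g,J]=w-S_\tau\bar w$, it follows that $\ell(w-S_\tau\bar w)\le(\log2+2\sqrt\tau)/\tau$. Letting $\tau\to\infty$, we get
\begin{equation}\label{eq:key}
w-S\bar w\in\mathcal C .
\end{equation}
Applying $\Pi$ gives $\bar w-Q\bar w\in\mathcal C$. Hence $\bar w-Q^r\bar w=\sum_{l=0}^{r-1}Q^l(\bar w-Q\bar w)\in\mathcal C$, and in the limit $\bar w-m\in\mathcal C$. Applying $S$ gives $S\bar w-m\in\mathcal C$. Adding \eqref{eq:key} yields $w-m\in\mathcal C$.

\medskip\noindent\emph{Step 5: $m\in\mathcal C$.}
Fix $\tau$ and put $\bar p_j=\E[p_j(g)\mid g_0]$. Given $g_0$, the law of $(g,g')$ has density $D(x,y)=\sum_jp_j(x)p_j(y)/\bar p_j$ with respect to the law of $(g,g'')$. By Jensen's inequality,
\[
-\log D(g,g'')\le\KL\big(\bar p\|p(g)\big)+\KL\big(\bar p\|p(g'')\big).
\]
The right side is non-negative. Its mean is at most $2\tau$, by convexity of $\KL$ and \eqref{eq:kl}. So for every $L>0$,
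\[
\E|m(g)-m(g'')|^2\le e^L\,\E|m(g)-m(g')|^2+8\tau/L .
\]
In view of \eqref{eq:fixed}, the vector $b=\E[m(g)\mid g_0]$ thus satisfies $\Lim\E|m(g)-b|^2=0$. Since $b$ is independent of $z$ and $|b|\le1$, integration by parts gives
\[
\E\ip{b}{w_J-\bar w(g)}^2=\E\ip{b}{\nabla^2f(g)\,b}=\tau^{-1}\E\big[\ip{b}{z}\ip{b}{\bar w(g)}\big]\le\tau^{-1/2}.
\]
Put $s(g)=\ip{m(g)}{\bar w(g)}$. As $\tau$ is arbitrary,
\begin{equation}\label{eq:s}
\Lim\E\big(\ip{m(g)}{w_J}-s(g)\big)^2=0 .
\end{equation}
The same holds with $g'$ in place of $g$. Combining the two with \eqref{eq:fixed} for $m$, we find $\Lim\E|s(g)-s(g')|^2=0$ for every $\tau$. Hence the bounded function $s_-m$ satisfies \eqref{eq:fixed} and lies in $\mathcal F$. It is therefore orthogonal to $\bar w-m$, that is,
\[
0=\Lim\E\big[s_-\,(s-|m|^2)\big]\le-\Lim\E s_-^2 .
\]
By \eqref{eq:s}, $\ell(m)=\Lim\E\ip{m(g)}{w_J}_-=\Lim\E s_-=0$.

Steps 4 and 5 give $w\in\mathcal C$, a contradiction.
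\end{pf}

\subsection{Absence of Intermediate Correlation}\label{sec:3.2}

Until the end of Section~\ref{sec:4}, indices of test statistics range over $\mathcal A$. Define $u=u_n$ by $n\bPhi(u)=1$, and set
\[
x_i=u(X_i-u).
\]
Then $u^2\sim2\log n$, $n\phi(u)/u\to1$ and $u(c_n(a)-u)\to-\log a$. For large $n$, the density of $x_i$ satisfies
\begin{equation}\label{eq:dens}
\frac{\phi(u+x/u)}{u}\le\frac{\phi(u)}{u}\,e^{-x}\le\frac{2e^{-x}}{n}\qquad\text{for all }x\in\R .
\end{equation}

For $0\le t<u^2$, put $r=1-t/u^2$ and $G^t=rG+\sqrt{1-r^2}\,G'$, where $G'$ is an independent copy of $G$. A superscript $t$ means that a quantity is computed from $G^t$. Thus
\begin{equation}\label{eq:noise}
x_i^t=rx_i-t+\beta\ip{v_i}{G'},\qquad\beta=u\sqrt{1-r^2}\le\sqrt{2t},
\end{equation}
and $\beta\to\sqrt{2t}$ for fixed $t$. The limits in the next two lemmas are uniform in $\Sigma_n$ and $\mathcal A$.

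\begin{lemma}\label{lem:neg}
For fixed $B$ and $t\ge0$, we have $\sum_{i,k}(\rho_{ik})_-\,\Pb(x_i>-B,\ x_k^t>-B)\to0$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:neg}}
Put $s=u-B/u$ and suppose $\rho_{ik}<0$. By Slepian's inequality, the probability is at most $\bPhi(s)^2\le4e^{2B}/n^2$. If $\rho_{ik}\le-\varepsilon$, it is also at most $\Pb(X_i+X_k^t>2s)\le e^{-s^2/(1-r\varepsilon)}=o(n^{-2})$. The sum is thus at most $4\varepsilon e^{2B}+o(1)$ for every $\varepsilon\in(0,1)$.
\end{pf}

\begin{lemma}\label{lem:tri}
For fixed $y,\varepsilon>0$, the following holds with probability tending to one:
\[
\rho_{jk}\ge\rho_{ij}\rho_{ik}-\varepsilon\qquad\text{whenever }x_i,x_j,x_k\ge-y .
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem:tri}}
Let $H=\sum_je^{2x_j}$ and $p_j=e^{2x_j}/H$. Truncating the $x_j$ at $\frac12\log L$ and using \eqref{eq:dens} gives $\Pb(H>L)\le4/\sqrt L$.

Fix $i$ and put $w_j=v_j-\rho_{ij}v_i$. Then $|w_j|\le1$ and $\ip{w_j}{w_k}=\rho_{jk}-\rho_{ij}\rho_{ik}$. Also
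\[
2x_j=\ip{w_j}{2uG}+2u\rho_{ij}X_i-2u^2,
\]
and the family $(\ip{w_j}{G})_j$ is independent of $X_i$. Therefore
\[
\E\Big[\sum_{j,k}p_jp_k\ip{w_j}{w_k}_-\ \Big|\ X_i\Big]\le\omega(2u).
\]
If $H\le L$ and the assertion fails for this $i$, the sum is at least $\varepsilon e^{-4y}/L^2$. We apply Markov's inequality conditionally on $X_i$, and use $\sum_i\Pb(x_i\ge-y)\le2e^y$. The probability of failure is then at most
\[
4/\sqrt L+2L^2e^{5y}\omega(2u)/\varepsilon .
\]
Let $n\to\infty$ using Theorem~\ref{thm:pos}, and then let $L\to\infty$.
\end{pf}

\begin{pf}{Theorem \ref{thm:gap}}
Lemma~\ref{lem:neg} with $t=0$ disposes of the pairs with $\rho_{ij}\le-\delta$. Write $i\sim j$ if $\delta\le\rho_{ij}\le1-\delta$, and call such indices neighbours. If the theorem fails, there are $A\ge1$, $q>0$ and a subsequence of models along which
\[
\Pb(x_i,x_j\ge-A\text{ for some }i\sim j)\ge2q .
\]
Increase $A$ so that $2e^{-A}\le q$. The constants introduced below depend only on $A,q,\delta$.

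\medskip\noindent\emph{Step 1: a subfamily in which every index has high neighbours.}
For $\mathcal S\subset\mathcal A$, let $\mathcal E_{\mathcal S}$ be the event that $\max_{k\in\mathcal A}x_k\le A$ and that $x_i,x_j\ge-A$ for two neighbours $i,j\in\mathcal S$. By \eqref{eq:dens}, $\Pb(\mathcal E_{\mathcal A})\ge q$. For $i\in\mathcal S$ put
\[
T_i^{\mathcal S}=\max\{x_j-\rho_{ij}x_i:\ j\in\mathcal S,\ j\sim i\},
\]
with $\max\emptyset=-\infty$. This variable is independent of $x_i$. If $\mathcal E_{\mathcal S}$ occurs and $\mathcal E_{\mathcal S\setminus\{i\}}$ does not, then $|x_i|\le A$ and $|T_i^{\mathcal S}|\le2A$. Hence
\[
\Pb(\mathcal E_{\mathcal S})-\Pb(\mathcal E_{\mathcal S\setminus\{i\}})\le\frac{2e^A}{n}\,\Pb\big(|T_i^{\mathcal S}|\le2A\big).
\]
Put $\eta=qe^{-A}/4$. Starting from $\mathcal S=\mathcal A$, remove one at a time any index with $\Pb(|T_i^{\mathcal S}|\le2A)<\eta$, until no such index is left. The total loss is at most $q/2$. We end with a deterministic set $\mathcal S$ such that, writing $T_i=T_i^{\mathcal S}$,
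\begin{equation}\label{eq:core}
\Pb(\mathcal E_{\mathcal S})\ge q/2,\qquad\Pb(|T_i|\le2A)\ge\eta\quad\text{for all }i\in\mathcal S .
\end{equation}

\medskip\noindent\emph{Step 2: a lower tail bound.}
We use Theorem~\ref{thm:ehr} in the manner of \citet{PV}. The variable $T_i$ is a convex function of $G$ with a continuous law. So $h(s)=\Phi^{-1}(\Pb(T_i\le s))$ is concave. If $h(-2A)>-\infty$, then \eqref{eq:core} gives $h(-2A)\le\Phi^{-1}(1-\eta)$ and $h(2A)-h(-2A)\ge\eta$. In all cases,
\[
h(-2A-s)\le\Phi^{-1}(1-\eta)-\eta s/(4A),\qquad s\ge0 .
\]
There is thus a constant $C$ such that $\Pb(T_i\le-C\sqrt z)\le e^{-2z}$ for all $z\ge1$ and $i\in\mathcal S$.

Choose $B\ge\max\{A+1,(2C/\delta)^2\}$ with $2e^{-B}\le q/16$. Let $\mathcal G$ be the event that
\[
T_i>-C\sqrt{-x_i}\qquad\text{for all }i\in\mathcal S\text{ with }x_i\le-B .
\]
By \eqref{eq:dens} and the independence of $T_i$ and $x_i$,
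\[
\Pb(\mathcal G^c)\le\int_B^\infty2e^{z}e^{-2z}\,dz\le q/16 .
\]

\medskip\noindent\emph{Step 3: climbing.}
Fix $y\ge1$, assume $\mathcal G$, and take $i_0\in\mathcal S$ with $x_{i_0}\ge-y$. Write $z_l=-x_{i_l}$. As long as $z_l\ge B$, let $i_{l+1}\in\mathcal S$ attain the maximum in $T_{i_l}$, and put $r_l=\rho_{i_li_{l+1}}$. Then $z_{l+1}\le r_lz_l+C\sqrt{z_l}$, which implies
\[
z_{l+1}\le(1-\delta/2)z_l\qquad\text{and}\qquad z_{l+1}\le r_lz_l\exp\Big(\frac{C}{\delta\sqrt{z_l}}\Big).
\]
By the first bound, the path reaches an index $i_\nu$ with $x_{i_\nu}>-B$, where $\nu$ is bounded in terms of $y$ and $\delta$. Summing a geometric series gives
\[
\sum_{l<\nu}\frac{C}{\delta\sqrt{z_l}}\le\frac{4C}{\delta^2\sqrt B}\le\frac2\delta .
\]
If $\nu\ge1$, the second bound now gives $1\le z_{\nu-1}\le ye^{2/\delta}\prod_{l<\nu-1}r_l$. Since $r_{\nu-1}\ge\delta$,
\[
\prod_{l<\nu}r_l\ge\kappa/y,\qquad\kappa:=\delta e^{-2/\delta}.
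\]
This is trivially true for $\nu=0$ as well.

Every index on the path has $x_{i_l}\ge-y$. On the event of Lemma~\ref{lem:tri} we therefore have $\rho_{i_0i_{l+1}}\ge\rho_{i_0i_l}r_l-\varepsilon$, and hence $\rho_{i_0i_\nu}\ge\kappa/y-\nu\varepsilon$. Take $\varepsilon$ small in terms of $y$ and $\delta$. Then, outside an event of probability $q/16+o(1)$,
\begin{equation}\label{eq:climb}
\text{every $i\in\mathcal S$ with $x_i\ge-y$ has some $k$ with $x_k>-B$ and $\rho_{ik}\ge\kappa/(2y)$.}
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Let $F=\exp(-\sum_i(x_i+B)_+)$. This is a Lipschitz function of $G$ with values in $(0,1]$, and $\nabla F=-uF\sum_{i:x_i>-B}v_i$ almost everywhere. Substituting $r=1-t/u^2$ in Theorem~\ref{thm:var} gives
\begin{equation}\label{eq:budget}
1\ge\Var F=\int_0^{u^2}\Gamma_n(t)\,dt,\qquad
\Gamma_n(t)=\E\Big[FF^t\sum_{i:\,x_i>-B}\ \sum_{k:\,x_k^t>-B}\rho_{ik}\Big]\ge0 .
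\end{equation}
By \eqref{eq:dens} and Markov's inequality, each of $F$ and $F^t$ is at least $\theta:=\exp(-32e^B/q)$ outside an event of probability $q/16$.

On $\mathcal E_{\mathcal S}$, choose $i\in\mathcal S$ with $x_i\ge-A$, as a function of $G$. By \eqref{eq:noise} there is a constant $t_0\ge1$ such that, for $t\ge t_0$, the conditional probability of $x_i^t<-2t$ is at most $q/16$. Now apply \eqref{eq:climb} to $G^t$ with $y=2t$. With probability at least
\[
q/2-4\cdot q/16-o(1)=q/4-o(1),
\]
we have $FF^t\ge\theta^2$ and the double sum in \eqref{eq:budget} contains a term of size at least $\kappa/(4t)$. The negative terms contribute $o(1)$ to $\Gamma_n(t)$, by Lemma~\ref{lem:neg}. Therefore
\[
\liminf_n\Gamma_n(t)\ge\frac{q\theta^2\kappa}{16\,t}\qquad\text{for every fixed }t\ge t_0 .
\]
Since $1/t$ is not integrable at infinity, Fatou's lemma contradicts \eqref{eq:budget}.
\end{pf}

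\section{Limiting Law of False Rejections under Normality}\label{sec:4}

An arbitrary sequence $(\Sigma_n)$ need not produce a limit, so we describe all subsequential limits.

\begin{theorem}\label{thm:cox}
Consider the normal setup with arbitrary $\Sigma_n$ and $\mathcal A$. Every subsequence has a further subsequence along which the following hold. There are random variables $W_1,W_2,\ldots\ge0$ with $\E\sum_mmW_m\le1$ such that, with $W=\sum_mW_m$:

\smallskip\noindent(i) $(K_n(a))_{a>0}$ converges in finite-dimensional distributions to $(N(aW))_{a>0}$.

\smallskip\noindent(ii) $V_n(a)\Rightarrow\sum_{m\ge1}m\,N_m(aW_m)$ for every $a>0$.

\smallskip\noindent(iii) If $(\Sigma_n)$ is separated, then (i) holds with $V_n$ in place of $K_n$. In particular,
\[
\Pb(V_n(a)=j)\longrightarrow\E\Big[e^{-aW}\frac{(aW)^j}{j!}\Big],\qquad j=0,1,2,\dots
\]

\noindent(iv) Either $W=0$ almost surely, or $W$ has the law of $e^{\psi(Z)}$ for a convex non-decreasing function $\psi:\R\to\R$.

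\smallskip\noindent Here $N,N_1,N_2,\ldots$ are independent unit-rate Poisson processes, independent of $(W_m)$.
\end{theorem}

\begin{pf}{Theorem \ref{thm:cox}}
Since $G^t$ has the law of $G$, we may count the rejections computed from $G^t$. We do so conditionally on $G$, letting first $n\to\infty$ and then $t\to\infty$. Put
\[
\mathcal I=\{i:|x_i+t|\le t^{2/3}\}.
\]

\noindent\emph{Step 1: only $\mathcal I$ matters.}
The pair $(G,G^t)$ is exchangeable. So \eqref{eq:noise} also holds with $x_i$ and $x_i^t$ interchanged, with a noise vector independent of $G^t$. For fixed $A>0$ and $t>\max(1,A^2)$, \eqref{eq:dens} gives
\[
\Pb(x_i^t>-A\text{ for some }i\notin\mathcal I)\le2e^{-\sqrt t}+2e^A\,\Pb\big(\sqrt{2t}\,|Z|>t^{2/3}-\sqrt t\big).
\]
The right side tends to zero as $t\to\infty$.

\medskip\noindent\emph{Step 2: reduction to independent classes.}
Fix $t$. The size of $\mathcal I$ is bounded in probability, by \eqref{eq:dens}. By Theorem~\ref{thm:gap},
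\[
\max_{i,j\in\mathcal I}\operatorname{dist}\big(\rho_{ij},\{0,1\}\big)\to0\quad\text{in probability}.
\]
When this maximum is below $1/10$, the relation $\rho_{ij}>1/2$ is an equivalence relation on $\mathcal I$. Indeed, $\rho_{ij},\rho_{jk}>0.9$ implies $\rho_{ik}>0.6$. Let $C(i)$ be the class of $i$. On the exceptional event, take the classes to be singletons.

Given $G$, the covariance matrix of $(\ip{v_i}{G'})_{i\in\mathcal I}$ differs by $o_P(1)$ from that of $(\zeta_{C(i)})_{i\in\mathcal I}$, where the $\zeta_C$ are independent standard normal variables. By continuity of the matrix square root, there is a coupling in which
\[
x_i^t=x_i-t+\sqrt{2t}\,\zeta_{C(i)}+o_P(1)\qquad\text{uniformly in }i\in\mathcal I .
\]
The $\zeta_C$ have a bounded density. So we may drop the $o_P(1)$ term and replace $u(c_n(a)-u)$ by $-\log a$. With probability tending to one, this does not change the rejections in $\mathcal I$ at finitely many given levels $a$.

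\medskip\noindent\emph{Step 3: Poisson approximation.}
Let $y_{C,1}\ge y_{C,2}\ge\cdots$ be the values $x_i$, $i\in C$. In the reduced model, the classes are conditionally independent. The class $C$ has at least $m$ rejections at level $a$ with probability
\[
q_{C,m}(a)=\bPhi\Big(\frac{t-y_{C,m}-\log a}{\sqrt{2t}}\Big),
\]
which is read as zero for $m>|C|$. Note that $t-y_{C,m}=2t+O(t^{2/3})$. By Mills' ratio, as $t\to\infty$,
\begin{equation}\label{eq:mills}
q_{C,m}(a)=a\,q_{C,m}(1)\,(1+o(1)),\qquad q_{C,m}(a)=o(1),
\end{equation}
uniformly in $n$, $G$, $C$ and $m$. Put $U_m=\sum_Cq_{C,m}(1)$. This sequence is non-increasing, and \eqref{eq:dens} gives
\begin{equation}\label{eq:mass}
\E\sum_mU_m\le\frac{n\phi(u)}{u}\int_\R e^{-x}\,\bPhi\Big(\frac{t-x}{\sqrt{2t}}\Big)\,dx=\frac{n\phi(u)}{u}\longrightarrow1 .
\end{equation}

Fix finitely many levels, the largest being $a^*$. Give each class that has a rejection at level $a^*$ a mark, namely its rejection counts at these levels. By Le Cam's inequality, the resulting point process of marks is conditionally within total variation distance $\sum_Cq_{C,1}(a^*)^2$ of the Poisson process with the same intensity. By \eqref{eq:mills} and \eqref{eq:mass}, this bound is $o_P(1)$. So is the total change in the means below when $q_{C,m}(a)$ is replaced by $aq_{C,m}(1)$. Thus, conditionally on $G$ and up to $o_P(1)$ in total variation:
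\begin{itemize}
\item the cluster counts at the chosen levels have the joint law of $(N(aU_1))_a$;
\item at a given level $a$, the numbers of clusters of sizes $m=1,2,\ldots$ are independent Poisson variables with means $a(U_m-U_{m+1})$.
\end{itemize}

\noindent\emph{Step 4: passage to the limit.}
Choose $t=t_n\to\infty$ so slowly that all these errors vanish for all finite sets of rational levels. By \eqref{eq:lip} and \eqref{eq:mass}, the two approximations then hold for all levels.

By \eqref{eq:mass}, there is a further subsequence along which $(U_m)_{m\ge1}$ converges in law, in the product topology, to some $(U_m^\infty)$. Fatou's lemma gives $\E\sum_mU_m^\infty\le1$. Put $W_m=U_m^\infty-U_{m+1}^\infty$. Then $W=U_1^\infty$ and $\sum_mmW_m=\sum_mU_m^\infty$. This proves (i).

For large $n$ we have $\E U_M\le2/M$ for every $M$. Large clusters are therefore uniformly negligible, and (ii) follows. If $(\Sigma_n)$ is separated, Theorem~\ref{thm:gap} gives $\Pb(V_n(a)=K_n(a))\to1$, which proves (iii).

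\medskip\noindent\emph{Step 5: the law of $W$.}
By the theorem of \citet{Prekopa} on marginals of log-concave functions, $\Pb(\max_ix_i^t\le s\mid G=g)$ is log-concave in $(g,s)$. Let $D_s$ be the set of $g$ for which this probability is at least $1/e$. These sets are convex, and $\lambda D_s+(1-\lambda)D_{s'}\subset D_{\lambda s+(1-\lambda)s'}$. By Theorem~\ref{thm:ehr}, $\Phi^{-1}(\Pb(G\in D_s))$ is concave in $s$.

By Step 3, the conditional probability equals $\exp(-e^{-s}U_1)+o_P(1)$. Hence $\Pb(G\in D_s)\to\Pb(W\le e^s)$ at continuity points. So $h(s)=\Phi^{-1}(\Pb(W\le e^s))$ is concave on the set $\{h>-\infty\}$. It is also non-decreasing and tends to $+\infty$.

If $h$ takes the value $+\infty$, it does so on the whole interior of that set, and $W$ is constant. Otherwise concavity forces $h(s)\to-\infty$ as $s\to-\infty$. Then $\psi(z)=\inf\{s:h(s)\ge z\}$ is finite, convex and non-decreasing, and $\log W$ has the law of $\psi(Z)$. This proves (iv).
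\end{pf}

One consequence is that the FWER determines the whole law of the number of false rejections.

\begin{corollary}\label{cor:det}
Consider the normal setup with separated $(\Sigma_n)$.

\noindent(i) If $FWER_{Bon}(n,\alpha,\Sigma_n)\to1-\mathcal L(\alpha)$ for all $\alpha\in(0,1)$, then for each such $\alpha$,
\[
\Pb(V_n(\alpha)=j)\longrightarrow\frac{(-\alpha)^j}{j!}\,\mathcal L^{(j)}(\alpha),\qquad j=0,1,2,\dots
\]
(ii) If $FWER_{Bon}(n,\alpha,\Sigma_n)\to1-e^{-\alpha}$ for one $\alpha\in(0,1)$, then $V_n(a)\Rightarrow\Poi(a)$ for every $a>0$.
\end{corollary}

\begin{pf}{Corollary \ref{cor:det}}
In (i), every subsequential $W$ satisfies $\E e^{-\alpha W}=\mathcal L(\alpha)$ on $(0,1)$. Differentiate $j$ times and use Theorem~\ref{thm:cox}(iii). In (ii), equality holds throughout $\E e^{-\alpha W}\ge e^{-\alpha\E W}\ge e^{-\alpha}$, so $W=1$.
\end{pf}

\section{Limiting Law of False Rejections beyond Normality}\label{sec:5}

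In the elliptical setup the possible limits can be listed exactly. No condition on the radial law is needed.

\begin{theorem}\label{thm:ell}
Consider the elliptical setup with arbitrary $\mathcal A$, and fix $a>0$.

\smallskip\noindent(i) The probability in Theorem~\ref{thm:gap} tends to zero along every sequence of such models.

\smallskip\noindent(ii) Every subsequential limit law of $K_n(a)$ is mixed Poisson with mean at most $a$. If $(\Sigma_n)$ is separated, the same is true of $V_n(a)$.

\smallskip\noindent(iii) Conversely, every mixed Poisson law with mean at most $a$ is the limit law of $V_n(a)$ for some separated sequence of elliptical models.
\end{theorem}

\begin{pf}{Theorem \ref{thm:ell}}
Take $\Theta=G/|G|$ with $G$ independent of $R$. Let $c_n^G,\mathcal V_n^G$ be the cutoffs and false rejection sets of the normal model with the same $v_i$. Let $c_n^\Theta,\mathcal V_n^\Theta$ be those of the model with $R=1$. At level zero both sets are taken to be empty.

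The event $\Omega_n=\{\,\big||G|/\sqrt n-1\big|\le n^{-1/4}\}$ has probability $1-o(1/n)$. For fixed $\lambda>0$, multiplying $c_n^G(\lambda)$ by $1\pm n^{-1/4}$ changes its normal tail probability by a factor $1+o(1)$. Hence
\[
n\,\Pb\big(\Theta_1>c_n^G(\lambda)/\sqrt n\big)\to\lambda .
\]
For $0<\varepsilon<\lambda$ and large $n$, the number $\sqrt n\,c_n^\Theta(\lambda)$ therefore lies between $c_n^G(\lambda+\varepsilon/2)$ and $c_n^G(\lambda-\varepsilon/2)$. So on $\Omega_n$,
\[
\mathcal V_n^G(\lambda-\varepsilon)\subset\mathcal V_n^\Theta(\lambda)\subset\mathcal V_n^G(\lambda+\varepsilon).
\]
Using \eqref{eq:lip} in both models, we conclude that
\begin{equation}\label{eq:transfer}
\Pb\big(\mathcal V_n^\Theta(\lambda_n)\ne\mathcal V_n^G(\lambda)\big)\to0\qquad\text{whenever }\lambda_n\to\lambda\in[0,\infty).
\end{equation}

Now put $\Lambda_n=n\,\Pb(R\Theta_1>c_n(a)\mid R)$. Then $\E\Lambda_n=a$, the variable $\Lambda_n$ is independent of $G$, and $\mathcal V_n(a)=\mathcal V_n^\Theta(\Lambda_n)$. Pass to a subsequence along which $\Lambda_n\Rightarrow\Lambda$ and Theorem~\ref{thm:cox} holds. By Skorokhod's representation we may assume that $\Lambda_n\to\Lambda$ almost surely, with these variables independent of the normal vectors. Condition on them and apply \eqref{eq:transfer}.

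Theorem~\ref{thm:gap} now gives (i). Theorem~\ref{thm:cox} gives (ii), with limit $\Poi(\Lambda W)$. Here $\Lambda$ and $W$ are independent, so $\E[\Lambda W]\le a$.

For (iii), let $\Xi\ge0$ have $\E\Xi\le a$. The variable $(1-1/n)\min(\Xi,\sqrt n)+a/n$ has mean at most $a$. Replace it by $n/4$ on an independent event, whose probability is chosen in $[0,4a/n]$ so that the mean becomes exactly $a$. Call the result $\Xi_n$. Then $\Xi_n\Rightarrow\Xi$, and $0<\Xi_n\le n/4$ for large $n$.

Under the global null, take $X=G/\bPhi^{-1}(\Xi_n/n)$ with $G$ independent of $\Xi_n$. This model is elliptical, with $\Sigma_n=I$ and $c_n(a)=1$. Given $\Xi_n$, the variable $V_n(a)$ is binomial with parameters $n$ and $\Xi_n/n$. Hence $V_n(a)\Rightarrow\Poi(\Xi)$.
\end{pf}

\begin{remark}
Suppose all $\rho_{ij}\ge\delta>0$. By (i), $K_n(a)\le1$ with probability tending to one. The only mixed Poisson law supported on $\{0,1\}$ is the point mass at zero. Hence the Bonferroni FWER vanishes for every sequence of radial laws. The zero limit studied by \citet{DeyBhandari} and \citet{Dey} is thus the degenerate case of Theorem~\ref{thm:ell}, and under this correlation condition it needs no tail assumption.
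\end{remark}

\begin{remark}
Two-sided tests are covered by passing to the $2n$ statistics $\pm X_i$. The proof above is unaffected when the sphere has half as many coordinates as there are statistics. Separation then refers to $|\rho_{ij}|$.
\end{remark}

\section{Limiting $k$-FWER and Step-down Procedures}\label{sec:6}

To control the $k$-FWER at level $\alpha$, \citet{LR} compare the $p$-values with $k\alpha/n$. They show that this constant cannot be increased over the class of all joint distributions. Their extremal distributions reject in groups of exactly $k$, which Theorem~\ref{thm:ell} rules out in separated elliptical models. For $k\ge2$, define
\[
\gamma_k=\min_{\lambda>0}\frac{\lambda}{\Pb(\Poi(\lambda)\ge k)},
\]
and let $\lambda_k$ be a minimizer. Markov's inequality is strict for a Poisson variable, so $\gamma_k>k$.

\begin{theorem}\label{thm:kfwer}
Fix $k\ge2$ and $\alpha\in(0,1)$. For every separated sequence of elliptical models and every configuration of the hypotheses,
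\[
\limsup_{n\to\infty}\ \Pb\big(V_n(\gamma_k\alpha)\ge k\big)\le\alpha .
\]
If $\alpha<\lambda_k/\gamma_k$, this statement becomes false when $\gamma_k$ is replaced by any larger constant.
\end{theorem}

\begin{pf}{Theorem \ref{thm:kfwer}}
By Theorem~\ref{thm:ell}(ii), every subsequential limit of the probability equals $\Pb(\Poi(\Xi)\ge k)$ for some $\Xi$ with $\E\Xi\le\gamma_k\alpha$. By the definition of $\gamma_k$, this is at most $\E\Xi/\gamma_k\le\alpha$.

Now let $a>\gamma_k\alpha$. Take $\Xi=\lambda_k$ with probability $\min(1,a/\lambda_k)$, and $\Xi=0$ otherwise. By Theorem~\ref{thm:ell}(iii), some separated sequence has $\Pb(V_n(a)\ge k)\to\min(a,\lambda_k)/\gamma_k>\alpha$.
\end{pf}

A step-down procedure has cutoffs $\alpha_1\le\dots\le\alpha_n$. It rejects hypotheses in increasing order of their $p$-values, and stops at the first $j$ with $P_{(j)}>\alpha_j$. Our limit laws carry over to such procedures when the signals are sparse.

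\begin{theorem}\label{thm:step}
Consider the elliptical setup with $n-|\mathcal A|=o(n)$. Suppose $n\alpha_{m_n}\to a>0$ whenever $1\le m_n=o(n)$. Then the set of false rejections of the step-down procedure equals $\mathcal V_n(a)$ with probability tending to one.
\end{theorem}

\begin{pf}{Theorem \ref{thm:step}}
Fix $\varepsilon\in(0,a)$ and put $m_n=n-|\mathcal A|+\lceil\sqrt n\rceil$. For large $n$,
\[
(a-\varepsilon)/n\le\alpha_1\le\alpha_{m_n}\le(a+\varepsilon)/n .
\]
Since $\E V_n(a+\varepsilon)\le a+\varepsilon$, we have $P_{(m_n)}>(a+\varepsilon)/n$ with probability tending to one. The procedure then stops by step $m_n$. So its set of false rejections lies between $\mathcal V_n(a-\varepsilon)$ and $\mathcal V_n(a+\varepsilon)$. Apply \eqref{eq:lip} and let $\varepsilon\to0$.
\end{pf}

This covers Holm's procedure, with $a=\alpha$, and the step-down procedure of \citet{LR}, with $a=k\alpha$.

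\section{Examples and Discussion}\label{sec:7}

Table~\ref{tab:1} lists the constants of Theorem~\ref{thm:kfwer}. The same numbers occur as the thresholds for the $(k+1)$-core of a random graph \citep{PSW}. The last column shows that the optimality statement covers all levels used in practice.

\begin{table}[ht]
\centering
\caption{The optimal cutoff $\gamma_k\alpha/n$ and its ratio to the Lehmann--Romano cutoff}\label{tab:1}
\begin{tabular}{ccccc}
\toprule
$k$&$\lambda_k$&$\gamma_k$&$\gamma_k/k$&$\lambda_k/\gamma_k$\\
\midrule
2&1.79&3.351&1.68&0.535\\
3&3.38&5.149&1.72&0.657\\
4&4.88&6.799&1.70&0.718\\
5&6.32&8.365&1.67&0.756\\
\bottomrule
\end{tabular}
\end{table}

The following examples are in the normal setup under the global null.

\begin{example}[The mixing variable]\label{ex:1}
Split the indices into finitely many groups with limiting proportions $\pi_l$. Let $\xi$ be a standard normal vector of fixed dimension, let $b_l$ be fixed vectors, and let the $Z_i$ be independent standard normal variables, independent of $\xi$. For $i$ in group $l$ put
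\[
X_i=\ip{b_l}{\xi}/u+\sqrt{1-|b_l|^2/u^2}\;Z_i .
\]
Conditioning on $\xi$ and using Mills' ratio gives $W=\sum_l\pi_l\exp(\ip{b_l}{\xi}-|b_l|^2/2)$. A single group gives the lognormal law of Theorem~\ref{thm:known}(ii).
\end{example}

\begin{example}[Separation is needed]
Take $n/k$ independent statistics and repeat each of them $k$ times. Then $V_n(a)\Rightarrow k\Poi(a/k)$, which is the case $W=W_k=1/k$ of Theorem~\ref{thm:cox}(ii). The limiting $k$-FWER is $1-e^{-a/k}$. At $a=\gamma_k\alpha$, this exceeds $\alpha$ for small $\alpha$.
\end{example}

\begin{example}[The Bonferroni scale is needed]
Let $n=m^2$ and $X_{(j,l)}=(Z_j+Z_l')/\sqrt2$, where $Z_1,\dots,Z_m,Z_1',\dots,Z_m'$ are independent standard normal variables. Distinct statistics have correlation $0$ or $1/2$. Let $m\bPhi(b)=1$ and use the cutoff $\sqrt2\,b$, which is asymptotic to $\sqrt{2\log n}$.

With probability bounded away from zero, two of the $Z_j$ and one of the $Z_l'$ exceed $b$. Two statistics with correlation $1/2$ are then rejected. The expected number of rejections is only $n\bPhi(\sqrt2\,b)\sim\sqrt{\pi\log n}$. So Theorem~\ref{thm:gap} already fails when $a$ grows like $\sqrt{\log n}$. It is a property of Bonferroni's calibration, and does not hold for Gaussian maxima in general.
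\end{example}

\section{Concluding Remarks}\label{sec:8}

The Poisson, lognormal and zero limits in the literature are instances of one law. For separated normal or elliptical statistics, correlation can randomize the effective level of Bonferroni's procedure or reduce it to zero. In the limit it cannot make false rejections cluster.

Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:pos} is proved by compactness, so our results give no rate of convergence. In particular, Theorem~\ref{thm:kfwer} carries no finite-sample guarantee.
\item The classification is complete for elliptical statistics. For normal statistics, the class of attainable $W$ contains the variables of Example~\ref{ex:1} and is constrained by Theorem~\ref{thm:cox}(iv), but we have not identified it exactly.
\item The arrays of \citet{HHR} form clusters when $1-\rho_{ij}$ is of order $1/\log n$. We do not know whether separation can be weakened to $(1-\max_{i\ne j}\rho_{ij})\log n\to\infty$.
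\end{itemize}

\end{document}
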